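# Karhunen–Loève truncation error for transient temperatures by the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azaïez and Ben Belgacem proved that the Karhunen–Loève singular values of certain temperature fields decay like $\exp(-\mu m/\log r_M)$. The fields are generated by an initial state or by a separated source, whose spatial profile involves only the first $M$ eigenmodes of the diffusion operator. Here $M$ is large and $r_M$ is the $M$-th eigenvalue. Their proof relies on Gram matrices, Lyapunov equations and Zolotarev's rational approximation problem. We derive both estimates from one application of the maximum modulus principle, after division by $\cos nz$. The constants are explicit and independent of the final time, and the truncation error is bounded along with the singular values. Every $\mu<\pi$ is admissible for large $M$, which includes the value $\pi^2/4$ stated in the original work.

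*Keywords:* Karhunen–Loève expansion; Proper Orthogonal Decomposition; Heat equation; Maximum modulus principle

## 1. Introduction

Reduced models of evolution problems are often built from the Karhunen–Loève (KL) expansion, also called the Proper Orthogonal Decomposition. The number of modes they need is governed by the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the space–time field. For the heat equation these decay fast even when the data are rough. The main result of Azaïez and Ben Belgacem [1, Propositions 4.1 and 4.2] accounts for this. If the initial temperature $a$ is a combination of the first $M$ eigenmodes, with $M$ large, then

$$
\sigma_m\le C\,\|a\|_{L^2}\exp\Big(-\frac{\mu m}{\log r_M}\Big). \tag{1}
$$

The same holds, with an extra factor $\|\theta\|_{L^2}$, for the field generated from rest by a source $a(x)\theta(t)$. For the first problem, [1, Proposition A.2] states the explicit exponent $\mu=\pi^2/4$.

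The proof in [1] computes a Gram matrix for each problem and shows that it solves a Lyapunov equation with a right-hand side of rank two or three. It then quotes an eigenvalue bound from [2]. Beckermann and Townsend [3] give a short reduction of such bounds to Zolotarev numbers, which are in turn estimated through elliptic functions. Penzl [4] treats the Lyapunov equation without elliptic functions, at a cost in the exponent. Webb [5] starts from analyticity of the kernel, and is again led to Zolotarev numbers. The most elementary route we know is that of Gimbutas, Marshall and Rokhlin [6, Lemmas 4.3 and 4.4]. They cut the range of $r$ into dyadic intervals, interpolate $e^{-rt}$ on each, and control the remainder by derivative bounds and a Stirling inequality. With $p$ nodes per interval the error is $4^{-p}$. This corresponds to $\mu=\log2\,\log4\approx0.96$, below the exponent of [1].

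The proof given here needs no matrix equation, rational approximation, subdivision or remainder formula. It uses only that the time factor of each mode is a bounded holomorphic function of the eigenvalue in a half-plane. Hence it treats both problems at once, and it gives (1) for every $\mu<\pi$ when $M$ is large.

Its ingredients have precedents. Imposing $n$ zeros on a holomorphic function and dividing them out is a standard device for $n$-widths; see Fisher and Micchelli [7], where the divisor is a Blaschke product. Our divisor is a Chebyshev polynomial in trigonometric form, and Little and Reade [8] used these polynomials to bound eigenvalues of analytic kernels. Sampling a parameter on a logarithmic scale appears in the reduced basis analysis of Maday, Patera and Turinici [9]. Exponential KL bounds for temperatures that depend analytically on a conductivity parameter are given in [10]. Our contribution is to combine the first three ideas into a short proof of (1).

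The paper is arranged as follows. Section 2 recalls the optimality of the KL-expansion. Section 3 contains the argument itself. Section 4 applies it to the two heat problems, and Section 5 to the Poisson equation.

*Notation*—The spaces $L^2$ are complex, which does not affect the singular values of a real field. The inner product $(\cdot,\cdot)$ is linear in its first argument and $\|\cdot\|$ is its norm. We write $(e\otimes u)(x,y)=e(x)u(y)$.

## 2. Karhunen–Loève expansion

Let $X$ and $Y$ be Euclidean domains. The KL-expansion of $T\in L^2(X\times Y)$ and its truncation are

$$
T=\sum_{m\ge1}\sigma_m\,\varphi_m\otimes v_m,\qquad T_n=\sum_{1\le m\le n}\sigma_m\,\varphi_m\otimes v_m,
$$

where $(\varphi_m)$ and $(v_m)$ are orthonormal and $\sigma_1\ge\sigma_2\ge\cdots\ge0$. In particular $\sigma_{n+1}\le\|T-T_n\|$. The optimality of $T_n$ is due to Schmidt [11]. We use it in the following form.

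**Lemma 2.1.** *Let $T=\sum_k a_k\,e_k\otimes w_k$, with $(e_k)$ orthonormal in $L^2(X)$. For every subspace $W\subset L^2(Y)$ of dimension at most $n$,*

$$
\|T-T_n\|^2\le\sum_k|a_k|^2\operatorname{dist}(w_k,W)^2 .
$$

**Proof.** Let $P$ be the orthogonal projection onto $W$, acting in the variable $y$. The right-hand side equals $\|T-PT\|^2=\sum_m\sigma_m^2(1-\|Pv_m\|^2)$. The numbers $\|Pv_m\|^2$ lie in $[0,1]$ and, by Bessel's inequality, add up to at most $n$. So this sum is at least $\sum_{m>n}\sigma_m^2$. ■

## 3. Truncation error

Let $0<r_1\le\cdots\le r_M$, and let $e_1,\dots,e_M$ be orthonormal in $L^2(X)$. Given $a=\sum_{k\le M}a_ke_k$, we consider fields of the form

$$
T=\sum_{k=1}^{M}a_k\,e_k\otimes u_{r_k}, \tag{2}
$$

where $u_r\in L^2(Y)$ is defined for $\operatorname{Re}r>0$. Set

$$
\ell=\log\frac{2r_M}{r_1},\qquad \eta=\operatorname{arsinh}\frac{\pi}{\ell}. \tag{3}
$$

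**Proposition 3.1.** *Suppose that $r\mapsto(u_r,v)$ is holomorphic in $\operatorname{Re}r>0$ for every $v\in L^2(Y)$, and that $\|u_r\|\le K$ for $\operatorname{Re}r\ge r_1/2$. Then the field (2) satisfies*

$$
\sigma_{n+1}\le\|T-T_n\|\le 3K\,\|a\|\,e^{-n\eta},\qquad n\ge0 .
$$

**Proof.** The case $n=0$ is clear, so let $n\ge1$. On the strip $\Sigma=\{|\operatorname{Im}z|\le\eta\}$, put

$$
\rho(z)=\frac{r_1}{2}\Big(1+e^{\ell(1+\cos z)/2}\Big).
$$

Since $|\operatorname{Im}\cos z|\le\sinh\eta=\pi/\ell$, the exponent has imaginary part in $[-\pi/2,\pi/2]$. Hence $\operatorname{Re}\rho\ge r_1/2$ on $\Sigma$. Moreover, $\rho(\mathbb R)=[r_1,\,r_M+r_1/2]$ contains every $r_k$.

The zeros of $\cos nz$ are real and simple, and $\cos z$ takes only $n$ values on them. The vectors $u_{\rho(z)}$ at these zeros therefore span a space $W$ of dimension at most $n$. Take $v\perp W$ with $\|v\|\le1$. The function

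$$
F(z)=\frac{(u_{\rho(z)},v)}{\cos nz}
$$

is holomorphic on $\Sigma$, because the numerator vanishes wherever the denominator does. It is $2\pi$-periodic, so $|F|$ attains a maximum over $\Sigma$. By the maximum principle, it does so on the lines $|\operatorname{Im}z|=\eta$. There we have

$$
|\cos nz|^2=\cos^2(n\operatorname{Re}z)+\sinh^2n\eta\ \ge\ \sinh^2 n\eta .
$$

Thus $|F|\le K/\sinh n\eta$ on $\Sigma$. For real $z$ we have $|\cos nz|\le1$, and so $|(u_{r_k},v)|\le K/\sinh n\eta$ for every $k\le M$.

Taking the supremum over $v$ shows that $d_k=\operatorname{dist}(u_{r_k},W)$ satisfies $d_k\sinh n\eta\le K$. Also $d_k\le\|u_{r_k}\|\le K$. Therefore

$$
d_k\,e^{n\eta}\le d_k\,(1+2\sinh n\eta)\le3K, \tag{4}
$$

and Lemma 2.1 gives the result. ■

It remains to write this in the form (1).

**Corollary 3.2.** *Let $0<\mu<\pi$. Under the same hypotheses, if $r_M$ exceeds a threshold depending only on $\mu$ and $r_1$, then*

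$$
\sigma_m\le30K\,\|a\|\exp\Big(-\frac{\mu m}{\log r_M}\Big),\qquad m\ge1 .
$$

**Proof.** Take $n=m-1$. Since $\ell\ge\log2$, we have $e^\eta<10$, and so $\sigma_m\le30K\|a\|e^{-m\eta}$. By (3), $\eta\log r_M\to\pi$ as $r_M\to\infty$ with $r_1$ fixed. ■

## 4. Transient temperature

Let $\Omega$ be a bounded domain and $J=(0,b)$, with $0<b\le\infty$. Consider the operator $L=-\operatorname{div}(\gamma\nabla\,\cdot\,)+\beta$ with homogeneous Dirichlet conditions. The coefficients $\gamma(x)$ and $\beta(x)$ are bounded and measurable, with $\inf\gamma>0$ and $\beta\ge0$.

We use only that $L$ has an orthonormal basis of eigenfunctions $(e_k)_{k\ge1}$, with eigenvalues $0<r_1\le r_2\le\cdots$ tending to infinity. Multiple eigenvalues are allowed. For $a\in L^2(\Omega)$ we write $a_k=(a,e_k)$, and $\eta$ is given by (3).

### 4.1. Heat equation without source

The solution of

$$
\partial_tT+LT=0\quad\text{in }\Omega\times J,\qquad T(\cdot,0)=a,
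$$

is $T=\sum_ka_k\,e_k\otimes u_{r_k}$, with $u_r(t)=e^{-rt}$.

**Proposition 4.1.** *Suppose that $a_k=0$ for $k>M$. Then*

$$
\|T-T_n\|\le\frac{3}{\sqrt{r_1}}\,\|a\|\,e^{-n\eta},\qquad n\ge0 .
$$

*For each $\mu\in(0,\pi)$ there is an $M_0$, depending only on $\mu$ and $L$, such that for $M\ge M_0$,*

$$
\sigma_m\le\frac{30}{\sqrt{r_1}}\,\|a\|\exp\Big(-\frac{\mu m}{\log r_M}\Big),\qquad m\ge1 .
$$

**Proof.** The function $(u_r,v)$ is the Laplace transform of $\bar v\in L^2(J)$, so it is holomorphic in $\operatorname{Re}r>0$. Also $\|u_r\|^2\le1/(2\operatorname{Re}r)$. Proposition 3.1 and Corollary 3.2 apply with $K=r_1^{-1/2}$. ■

**Remark 4.1.** This contains [1, Proposition 4.1]. The case $n=0$ gives [1, Proposition A.1]. Since $\pi^2/4<\pi$, the choice $\mu=\pi^2/4$ and $m=2i$ gives

$$
\sigma_{2i}\le\frac{30}{\sqrt{r_1}}\,\|a\|\exp\Big(-\frac{\pi^2i}{2\log r_M}\Big)
$$

for large $M$, which is [1, Proposition A.2]. We do not claim that $\pi$ is optimal. For $b=\infty$ the Gram matrix has displacement rank one, and the Zolotarev bound of [3] allows any $\mu<\pi^2/2$.

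### 4.2. Heat equation with a separated source

Let $\theta\in L^2(J)$. By Duhamel's formula, the solution of

$$
\partial_tT+LT=a\otimes\theta\quad\text{in }\Omega\times J,\qquad T(\cdot,0)=0,
$$

is $T=\sum_ka_k\,e_k\otimes u_{r_k}$, where now

$$
u_r(t)=\int_0^te^{-rs}\,\theta(t-s)\,ds .
$$

The next statement contains [1, Proposition 4.2].

**Proposition 4.2.** *Suppose that $a_k=0$ for $k>M$. Then*

$$
\|T-T_n\|\le\frac{6}{r_1}\,\|a\|\,\|\theta\|\,e^{-n\eta},\qquad n\ge0 .
$$

*For $\mu\in(0,\pi)$ and $M\ge M_0$ as in Proposition 4.1,*

$$
\sigma_m\le\frac{60}{r_1}\,\|a\|\,\|\theta\|\exp\Big(-\frac{\mu m}{\log r_M}\Big),\qquad m\ge1 .
$$

**Proof.** For $v\in L^2(J)$ and $\operatorname{Re}r>0$, Fubini's theorem gives

$$
(u_r,v)=\int_0^be^{-rs}\Big(\int_s^b\theta(t-s)\,\overline{v(t)}\,dt\Big)ds .
$$

Indeed, by Cauchy–Schwarz the inner integral is bounded by $\|\theta\|\|v\|$, even with absolute values inside. Thus $(u_r,v)$ is the Laplace transform of a bounded function. It is holomorphic in $\operatorname{Re}r>0$, and $\|u_r\|\le\|\theta\|/\operatorname{Re}r$. Proposition 3.1 and Corollary 3.2 apply with $K=2\|\theta\|/r_1$. ■

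**Remark 4.2.** For arbitrary $a\in L^2(\Omega)$, with no spectral cut-off, both fields satisfy the weaker bound

$$
\|T-T_n\|\le3K\,\|a\|\,e^{-\sqrt n/2},\qquad n\ge1, \tag{5}
$$

with their respective constants $K$. To see this, let $M$ be the number of eigenvalues not exceeding $r_1e^{\sqrt n}$, and take $W$ from the proof of Proposition 3.1. Then $\ell\le2\sqrt n$, and concavity of $\operatorname{arsinh}$ gives $\eta\ge\operatorname{arsinh}(\pi/2)/\sqrt n\ge1/\sqrt n$. For $k\le M$, (4) yields $d_k\le3Ke^{-\sqrt n}$. For $k>M$, the bounds on $\|u_r\|$ above yield

$$
d_k\le\|u_{r_k}\|\le K(r_1/r_k)^{1/2}\le Ke^{-\sqrt n/2}.
$$

Lemma 2.1 now gives (5). Rates of this type are known for operator Lyapunov equations [12].

## 5. Potentials with a separated source

The Poisson problem discussed in [1, Section 5] fits the same pattern. Let $I=(0,\pi)$, $e_k(x)=\sqrt{2/\pi}\,\sin kx$ and $r_k=k^2$. For $a,h\in L^2(I)$, the solution of $-\Delta V=a\otimes h$ in $I\times I$ with zero boundary values is

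$$
V=\sum_{k\ge1}a_k\,e_k\otimes u_{r_k},\qquad u_r=\sum_{j\ge1}\frac{(h,e_j)}{r+j^2}\,e_j .
$$

**Proposition 5.1.** *Suppose that $a_k=0$ for $k>M$. Then*

$$
\|V-V_n\|\le3\,\|a\|\,\|h\|\exp\Big(-n\operatorname{arsinh}\frac{\pi}{\log(2M^2)}\Big),\qquad n\ge0 .
$$

**Proof.** For $\operatorname{Re}r>0$ we have $|r+j^2|\ge1$. Hence $\|u_r\|\le\|h\|$, and the series for $(u_r,v)$ converges uniformly to a holomorphic function. Proposition 3.1 applies with $K=\|h\|$. ■

**Remark 5.1.** Since $\|u_r\|\le\|h\|/r$ for $r\ge1$, the proof of (5) also applies to $V$, for arbitrary $a\in L^2(I)$. This covers the constant source.

## 6. Conclusion

For data carried by the first $M$ eigenmodes, the exponential estimates of [1] follow from the boundedness and holomorphy of $r\mapsto u_r$ in a half-plane. One change of variable carries a strip into that half-plane, and the maximum principle then bounds the truncation error. For each of the three problems considered, all that has to be checked is holomorphy and an elementary bound on $\|u_r\|$.
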